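# The Smallest Gap Between Model-Based and Temporal Difference Policy Evaluation on the Linear Quadratic Regulator Is √n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tu and Recht exhibited a family of Linear Quadratic Regulator (LQR) instances on which least-squares temporal difference learning (LSTD) needs a factor of the state dimension $n$ more samples than a model-based plugin estimator. We determine how much of this gap is present on *every* instance. For every stable closed loop and every quadratic cost, the asymptotic risk of LSTD is at least $\sqrt n-2$ times that of the plugin estimator, and the infimum of the ratio is at most $\sqrt n+2$. The same lower bound holds with eligibility traces. Among systems whose stationary covariance is at most $H$ times the noise covariance, the smallest ratio is $\Theta(n/\sqrt{\min\{n,H\}})$. If the Bellman residuals may be weighted arbitrarily, it is $\Theta(1+n/H)$. These results use Gaussian noise, and we give an example with skewed noise in which the gap reverses.

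## 1 Introduction

A basic question in reinforcement learning is how many samples are lost by estimating a value function directly instead of first estimating a model. Tu and Recht [16] studied this question on LQR. For policy evaluation, they showed that a plugin estimator is asymptotically at least as accurate as LSTD on every instance. They also found a family of symmetric closed loops, with two distinct eigenvalues, on which it is better by a factor of order $n$.

The dimension-dependent separation is therefore a statement about examples. It does not say whether LSTD is nearly efficient on some other $n$-dimensional system, for instance a non-normal one, or one whose cost involves only a few coordinates. The strongest possible form of their theorem would identify the smallest gap over all instances.

We find this quantity up to an additive constant. It is neither bounded nor of order $n$: it is $\sqrt n$. The lower bound requires only that the closed loop be stable. The matching instances have about $\sqrt n$ modes at one frequency, with the remaining modes oscillating at distinct frequencies.

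We then determine, up to constant factors, how the answer depends on the memory $H$ of the system and on the class of model-free estimators.

| Model-free estimators | Smallest gap, all instances | Smallest gap, memory at most $H$ |
|---|---|---|
| LSTD, with or without traces | between $\sqrt n-2$ and $\sqrt n+2$ | $\Theta(n/\sqrt{\min\{n,H\}})$ |
| Arbitrarily weighted Bellman residuals | $1$ | $\Theta(1+n/H)$ |

In particular, the factor $n$ of [16] is lost on every system of bounded memory, however the residuals are weighted.

## 2 Main Results

We use the policy evaluation setting of [16]. A stabilizing feedback $u_t=Kx_t$ gives the closed loop and costs
$$x_{t+1}=Lx_t+w_t,\qquad c_t=x_t^\top Mx_t,$$
where $L=A+BK\in\mathbb R^{n\times n}$ has spectral radius less than one and $M=Q+K^\top RK\succeq0$. The noise is i.i.d. $\mathcal N(0,\sigma_w^2I)$, and we rescale so that $\sigma_w=1$. Define
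$$P=\sum_{k\ge0}(L^k)^\top ML^k,\qquad \Sigma=\sum_{k\ge0}L^k(L^k)^\top .$$
Up to an additive constant, the relative value function is $x^\top Px$. The average cost is $\operatorname{Tr}P$, and the stationary covariance is $\Sigma$.

The task is to estimate $P$ from $x_0,\dots,x_T$. We take the trajectory to be stationary. Starting from zero changes $x_t$ by a geometrically decaying term, which does not affect the limit laws of the plugin estimator or LSTD.

For each estimator below, $\sqrt T(\widehat P-P)$ converges in distribution to a centered Gaussian matrix $Z_\infty$. Its **asymptotic risk** is $\mathcal R=\mathbb E\|Z_\infty\|_F^2$. By Fatou's lemma, $\mathcal R\le\liminf_T T\,\mathbb E\|\widehat P-P\|_F^2$, and [16] proves equality for a thresholded plugin estimator. Our lower bounds thus also apply to their notion of risk. Our upper bounds concern $\mathcal R$.

An **instance** is a pair $(L,M)$ as above with $PL\ne0$. This excludes exactly the cases in which the plugin risk is zero.

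**Model-based algorithm.** The plugin estimator computes $\widehat L=(\sum_t x_{t+1}x_t^\top)(\sum_t x_tx_t^\top)^{-1}$. It returns the solution of $\widehat P=\widehat L^\top\widehat P\widehat L+M$ if $\widehat L$ is stable, and zero otherwise. Its risk is $\mathcal R_{\rm plug}$.

**Model-free algorithms.** An *instrument* is a vector $z_t\in\mathbb R^{1+n(n+1)/2}$ that is a time-invariant function of $(x_t,x_{t-1},\dots)$ and has finite fourth moments. The corresponding **Bellman estimator** solves
$$\sum_{t=0}^{T-1}z_t\big(c_t-\widehat\lambda+x_{t+1}^\top\widehat Px_{t+1}-x_t^\top\widehat Px_t\big)=0\tag{2.1}$$
for a scalar $\widehat\lambda$ and a symmetric $\widehat P$. It returns zero if the system is singular. We require the expected coefficient matrix to be nonsingular. The instrument may be tuned to the instance.

Let $\phi(x)$ list the monomials of degree two. Then **LSTD** is the choice $z_t=(1,\phi(x_t))$, with risk $\mathcal R_{\rm lstd}$. Its $\widehat\lambda$ is the empirical average cost, up to $O_p(1/T)$. The version analyzed in [16] sets $\widehat\lambda=\operatorname{Tr}P$ and $z_t=\phi(x_t)$. We call it **oracle LSTD** and write $\mathcal R_{\rm orc}$ for its risk.

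### 2.1 Temporal Difference Learning

Our main result locates the smallest gap in every dimension.

**Theorem 2.1.** *For every $n\geq1$ and every instance,*
$$\frac{\mathcal R_{\rm lstd}}{\mathcal R_{\rm plug}}\ge\sqrt{n+16}-2,\qquad \frac{\mathcal R_{\rm orc}}{\mathcal R_{\rm plug}}\ge\sqrt{2n+16}-2 .$$
*Conversely, over instances with $M=I$ and $L$ normal,*
$$\inf\frac{\mathcal R_{\rm lstd}}{\mathcal R_{\rm plug}}\le\sqrt n+2,\qquad \inf\frac{\mathcal R_{\rm orc}}{\mathcal R_{\rm plug}}\le\sqrt{2n}+3 .$$

For comparison, Theorem 2.2 of [16] gives a dimension-free multiple of $\mathcal R_{\rm plug}$ plus an instance-dependent term, which is then evaluated on one family. The multiple printed there is $4$. It rests on a formula for their matrix $A_\infty$ that drops a factor $2$, and it becomes $1$ when that factor is restored. For $n=1$, the ratio $\mathcal R_{\rm orc}/\mathcal R_{\rm plug}$ tends to $15/4$ as $|L|\to1$. We therefore derive the risks afresh in Lemma A.2. That lemma also shows that $\mathcal R_{\rm orc}>\mathcal R_{\rm lstd}$: supplying the true average cost always makes LSTD worse.

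Eligibility traces do not reduce the gap. Call an instrument *quadratic* if its entries are $L^2$ limits of polynomials of degree at most two in $(x_t,x_{t-1},\dots)$. An example is LSTD with trace parameter $\beta\in[0,1)$, for which $z_t=(1,\sum_{k\ge0}\beta^k\phi(x_{t-k}))$.

**Proposition 2.2.** *On every instance, every Bellman estimator with a quadratic instrument has risk at least $\mathcal R_{\rm lstd}$.*

The extremal instances of Theorem 2.1 mix slowly, and this is necessary. For $H\ge2$, let $\mathscr F(n,H)$ be the set of $n$-dimensional instances with $\Sigma\preceq HI$. We refer to $H$ as the memory. For example, $\|L\|\le\rho<1$ implies $\Sigma\preceq I/(1-\rho^2)$.

**Theorem 2.3.** *Let $H\ge2$ and $\tau=\min\{n,H\}$. Then*
$$2+\frac{n}{8\sqrt\tau}\;\le\;\inf_{\mathscr F(n,H)}\frac{\mathcal R_{\rm lstd}}{\mathcal R_{\rm plug}}\;\le\;2+\frac{8n}{\sqrt\tau}.$$

### 2.2 Arbitrary Instruments

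The variance of a Bellman residual depends on the state, so nonpolynomial weights can help. Let $\mathcal R_{\rm opt}$ be the smallest risk of any Bellman estimator on a given instance.

**Theorem 2.4.** *For $H\ge2$,*
$$\max\Big\{1,\frac{n}{16H}\Big\}\;\le\;\inf_{\mathscr F(n,H)}\frac{\mathcal R_{\rm opt}}{\mathcal R_{\rm plug}}\;\le\;9+\frac{20n}{H}.$$
*For each fixed $n$, the infimum tends to $1$ as $H\to\infty$.*

Thus some Bellman estimator comes within a constant factor of the plugin estimator, on some instance of $\mathscr F(n,H)$, if and only if $H\gtrsim n$. The estimator in the upper bound is LSTD with the weight $1/(4(H-1)c_t+2)$ on transition $t$.

### 2.3 Non-Gaussian Noise

Neither algorithm uses the shape of the noise distribution, so one might expect their ordering to hold for all i.i.d. noise. It does not.

**Proposition 2.5.** *Let $n=1$, $L=-1/2$ and $M=1$. There is a bounded i.i.d. noise with mean zero and variance one for which $\mathcal R_{\rm lstd}<\mathcal R_{\rm plug}/5$.*

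## 3 Related Work

The closest work is Tu and Recht [16]. Our Lemma A.2 is a corrected and rearranged form of their covariance calculation, extended to an estimated average cost. Our contribution is to minimize the resulting ratio over all systems. Cheikhi and Russo [6] explain the separation by showing that LSTD is a plugin estimator for a model class with $\Theta(n^4)$ parameters. They also prove a gap of order $n$ for a particular diagonal system with linear rewards. Sun et al. [13] separate model-based and model-free methods on a constructed family of decision processes. We know of no earlier dimension-dependent separation that holds on every LQR instance.

Finite-sample upper bounds for LSTD and its variants on LQR appear in [9, 15]. For general linear features, Mou et al. [12] prove instance-dependent optimality results for stochastic approximation, including temporal difference learning. Their benchmark does not assume linear dynamics, so those results are compatible with ours.

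Bradtke and Barto [3] derived LSTD as an instrumental variable method, and Boyan [2] added traces. The optimality of inverse-variance instruments, which we use in Lemma A.3, is classical [5, 8].

Our proofs borrow three further tools: the freedom in the Kraus representation of a completely positive map [7], the characteristic function of a contraction [14], and the degree weighting behind Merris's bound on graph Laplacian eigenvalues [11]. Byers and Nash [4] studied whether extreme singular vectors of the Lyapunov operator are symmetric or skew-symmetric. Lemma B.1 makes a related comparison for a weighted Hilbert–Schmidt norm.

## 4 Proof Sketch

### 4.1 Lower Bounds

To first order, each estimator makes an error in the Bellman equation, and a Lyapunov solve turns it into an error in $P$. After the state is whitened, this solve is a linear map $\mathcal A$ that preserves trace. Exact variance formulas give
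$$\frac{\mathcal R_{\rm lstd}}{\mathcal R_{\rm plug}}\ge2+\frac{\operatorname{Tr}\Phi}{2\|\Phi\|},$$
where $\Phi\succeq0$ depends only on $\mathcal A$. This removes the cost matrix from the problem.

The map $\mathcal A$ is encoded by a positive semidefinite matrix $J$ of trace $n$. By Cayley–Hamilton, $J$ has rank at most $n$, so $\|J\|_F^2=n+h^2$ for some $h\ge0$. We prove
$$2\operatorname{Tr}\Phi\ge n+h^2,\qquad 2\|\Phi\|\le h+4 .$$
Minimizing over $h$ gives $\sqrt n$. The difficulty in the first inequality is that $\mathcal A$ acts only on symmetric matrices, which produces a cross term of no evident sign. We show that it is nonnegative by embedding the closed loop in a lossless system.

### 4.2 Matching Instances

If $L$ is normal with eigenvalues near the unit circle, $\mathcal A$ averages out errors that couple different frequencies. Put $m$ modes at frequency zero and the others at distinct frequencies. About $(m^2+n)/2$ error directions survive, and LSTD pays for all of them. When the $m$ modes dominate the cost, the plugin estimator pays for only about $m$ directions. The ratio is smallest at $m\approx\sqrt n$.

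## 5 Conclusion

The separation of Tu and Recht extends to every Gaussian LQR instance, with a sharp factor of $\sqrt n$ in general and a factor of order $n$ under bounded memory. The Frobenius risk matters here. On the instance of Lemma B.3, the ratio of limiting variances for the single entry $P_{11}$ is at most $11/4$. Our results are asymptotic, and the trajectory length at which they take effect remains open. So does the smallest gap for policy optimization.

## References

[1] P. Billingsley. The Lindeberg–Lévy theorem for martingales. *Proc. AMS*, 1961.

[2] J. Boyan. Least-squares temporal difference learning. *ICML*, 1999.

[3] S. Bradtke and A. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 1996.

[4] R. Byers and S. Nash. On the singular "vectors" of the Lyapunov operator. *SIAM J. Algebraic Discrete Methods*, 1987.

[5] G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics*, 1987.

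[6] D. Cheikhi and D. Russo. On the limited representational power of value functions and its links to statistical (in)efficiency. arXiv:2403.07136, 2024.

[7] M.-D. Choi. Completely positive linear maps on complex matrices. *Linear Algebra Appl.*, 1975.

[8] L. P. Hansen. A method for calculating bounds on the asymptotic covariance matrices of generalized method of moments estimators. *J. Econometrics*, 1985.

[9] K. Krauth, S. Tu and B. Recht. Finite-time analysis of approximate policy iteration for the linear quadratic regulator. *NeurIPS*, 2019.

[10] J. Magnus. The expectation of products of quadratic forms in normal variables: the practice. *Statistica Neerlandica*, 1979.

[11] R. Merris. A note on Laplacian graph eigenvalues. *Linear Algebra Appl.*, 1998.

[12] W. Mou, A. Pananjady, M. Wainwright and P. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770, 2021.

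[13] W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*, 2019.

[14] B. Sz.-Nagy and C. Foias. *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

[15] S. Tu and B. Recht. Least-squares temporal difference learning for the linear quadratic regulator. *ICML*, 2018.

[16] S. Tu and B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator: an asymptotic viewpoint. arXiv:1812.03565, 2018.

## A Asymptotic Toolbox

Let $\mathbb S^n$ be the real symmetric matrices with the trace inner product. Set
$$\xi_t=\Sigma^{-1/2}x_t,\qquad F=\Sigma^{-1/2}L\Sigma^{1/2},\qquad V_k=\Sigma^{-1/2}L^k=F^kV_0 .$$
Then $\xi_t\sim\mathcal N(0,I)$, and the definition of $\Sigma$ gives
$$FF^\top+V_0V_0^\top=I,\qquad \sum_{k\ge0}V_kV_k^\top=I.\tag{A.1}$$
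Define $\mathcal A:\mathbb S^n\to\mathbb S^n$ by $\mathcal A(E)=\sum_kV_k^\top EV_k$. The matrix $Y=\mathcal A(E)$ solves $Y-L^\top YL=\Sigma^{-1/2}E\Sigma^{-1/2}$, so $\mathcal A$ is invertible. It preserves positive semidefiniteness and, by (A.1), trace.

For an orthonormal basis $\{E_a\}$ of $\mathbb S^n$, let
$$X_a=\mathcal A^*(E_a),\qquad \Phi=\sum_aX_a^2,\qquad C=PL\Sigma^{1/2},\qquad N=C^\top C.$$
Every square matrix $Z$ satisfies $\sum_aE_aZE_a=\frac12(\operatorname{Tr}(Z)I+Z^\top)$. Hence, for any choice of basis,
$$2\Phi=\sum_{k,l}\Big(\langle V_k,V_l\rangle V_kV_l^\top+V_kV_l^\top V_kV_l^\top\Big).\tag{A.2}$$

Write $q_E(\xi)=\xi^\top E\xi-\operatorname{Tr}E$. We use the standard Gaussian identities [10]
$$\mathbb E[q_Xq_E]=2\langle X,E\rangle,\qquad \mathbb E[q_X^2q_N]=8\operatorname{Tr}(NX^2).\tag{A.3}$$
At the true parameters, the Bellman residual is $\delta_t=2w_t^\top C\xi_t+w_t^\top Pw_t-\operatorname{Tr}P$. Given the states up to time $t$, it has mean zero and variance
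$$s(\xi_t)=4\xi_t^\top N\xi_t+2\|P\|_F^2 .$$

We also use the central limit theorem of [1]. If $m_t$ is a stationary, ergodic, square-integrable martingale difference sequence, then $T^{-1/2}\sum_{t<T}m_t$ converges in distribution to $\mathcal N(0,\mathbb E\,m_0m_0^\top)$.

**Lemma A.1.** *Fix a Bellman estimator. For each $X\in\mathbb S^n$ there is a unique linear combination $z_X$ of the entries of $z_t$ such that*
$$\mathbb Ez_X=0,\qquad \mathbb E[z_Xq_E(\xi_t)]=\langle X,E\rangle\quad\text{for all }E\in\mathbb S^n.\tag{A.4}$$
*The risk is $\sum_a\mathbb E[z_{X_a}^2s]$. The same holds for oracle LSTD, without the condition $\mathbb Ez_X=0$.*

*Proof.* Write $\widehat P-P=\mathcal A(\widehat E)$ and $\widehat\mu=\widehat\lambda-\operatorname{Tr}P$. For $Y=\mathcal A(E)$, the conditional mean of $x_t^\top Yx_t-x_{t+1}^\top Yx_{t+1}$ is $\xi_t^\top E\xi_t-\operatorname{Tr}Y=q_E(\xi_t)$. So (2.1) reads
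$$\mathcal D_T(\widehat\mu,\widehat E)=\frac1T\sum_tz_t\delta_t,$$
where, by the ergodic theorem, the linear map $\mathcal D_T$ converges almost surely to $\mathcal D(\mu,E)=\mathbb E[z_t(\mu+q_E)]$. This limit is invertible by assumption.

Condition (A.4) says that $z_X=b^\top z_t$, where $b^\top\mathcal D(\mu,E)=\langle X,E\rangle$ for all $(\mu,E)$. This determines $b$. By the central limit theorem and Slutsky's lemma, $\sqrt T\widehat E$ has a centered Gaussian limit whose variance in direction $X$ is $\mathbb E[z_X^2s]$. Finally, $\|\widehat P-P\|_F^2=\sum_a\langle X_a,\widehat E\rangle^2$. For oracle LSTD, delete the coordinate $\mu$. ∎

**Lemma A.2.** *On every instance,*
$$\begin{aligned}
\mathcal R_{\rm plug}&=4\operatorname{Tr}(N\Phi)>0,\\
\mathcal R_{\rm lstd}&=2\mathcal R_{\rm plug}+\big(2\operatorname{Tr}N+\|P\|_F^2\big)\operatorname{Tr}\Phi,\\
\mathcal R_{\rm orc}&=\mathcal R_{\rm lstd}+\big(\operatorname{Tr}N+\tfrac12\|P\|_F^2\big)\|\mathcal A(I)\|_F^2+4\langle\mathcal A(I),\mathcal A(N)\rangle .
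\end{aligned}$$

*Proof.* We have $\sqrt T(\widehat L-L)\Sigma^{1/2}=T^{-1/2}\sum_tw_t\xi_t^\top+o_p(1)$. This converges to a matrix $G$ of independent standard Gaussians. Differentiating the Lyapunov equation and applying the delta method shows that $\sqrt T(\widehat P-P)$ converges to $\mathcal A(G^\top C+C^\top G)$. The $a$-th coordinate of this limit has variance $4\|CX_a\|_F^2$. Summing gives the first formula. The sum is positive because $C\neq0$ and the $X_a$ span $\mathbb S^n$.

For both versions of LSTD, (A.3) shows that $\mathcal D$ is invertible. For LSTD it gives $z_X=q_X/2$. Since $s=4q_N+4\operatorname{Tr}N+2\|P\|_F^2$,
$$\mathbb E[z_X^2s]=8\operatorname{Tr}(NX^2)+\big(2\operatorname{Tr}N+\|P\|_F^2\big)\|X\|_F^2 .$$
For oracle LSTD, $z_X=(q_X+\operatorname{Tr}X)/2$. This adds
$$(\operatorname{Tr}X)^2\big(\operatorname{Tr}N+\tfrac12\|P\|_F^2\big)+4\operatorname{Tr}(X)\operatorname{Tr}(NX).$$
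Now sum over $X=X_a$, using $\operatorname{Tr}X_a=\langle E_a,\mathcal A(I)\rangle$ and $\operatorname{Tr}(NX_a)=\langle E_a,\mathcal A(N)\rangle$. ∎

**Lemma A.3.** *The instrument $z_t=(1,\phi(x_t))/s(\xi_t)$ attains $\mathcal R_{\rm opt}$. Its $z_X$ minimizes $\mathbb E[f^2s]$ over all random variables $f$ that satisfy the conditions (A.4).*

*Proof.* Up to changes of basis, $\mathcal D$ is the Gram matrix of $(1,\phi)$ under the positive weight $1/s$, so it is invertible. The function $z_Xs$ has the form $\mu+q_E$. If $f$ satisfies (A.4), then $\mathbb E[(f-z_X)z_Xs]=0$. Therefore $\mathbb E[f^2s]=\mathbb E[z_X^2s]+\mathbb E[(f-z_X)^2s]$. ∎

## B Analysis of Temporal Difference Learning

### B.1 Preliminary Calculations

Let $J=\sum_k\operatorname{vec}(V_k)\operatorname{vec}(V_k)^\top$. Then $\operatorname{Tr}J=n$ and $\|J\|_F^2=\sum_{k,l}\langle V_k,V_l\rangle^2$. By Cayley–Hamilton, the $V_k$ span a space of dimension at most $n$. Hence $\operatorname{rank}J\le n$, and we may write
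$$\|J\|_F^2=n+h^2,\qquad h\ge0 .$$

**Lemma B.1.** $2\operatorname{Tr}\Phi\ge\|J\|_F^2$.

*Proof.* By (A.2), $2\operatorname{Tr}\Phi=\|J\|_F^2+\chi$, where $\chi=\sum_{k,l}\operatorname{Tr}\big((V_k^\top V_l)^2\big)$. We show that $\chi\ge0$.

By (A.1), the rows of $[F\;\;V_0]$ are orthonormal. Complete them to a real orthogonal matrix by adding $n$ rows $[D_1\;\;D_2]$. For $|\omega|=1$, let
$$G(\omega)=\sum_{k\ge0}\omega^kV_k,\qquad \Theta(\omega)=\omega D_1G(\omega)+D_2 .$$
The series converges absolutely because $L$ is stable. We have
$$\begin{bmatrix}F&V_0\\D_1&D_2\end{bmatrix}\begin{bmatrix}\omega G(\omega)\\I\end{bmatrix}=\begin{bmatrix}G(\omega)\\\Theta(\omega)\end{bmatrix}.$$
Take $\zeta,\omega$ on the unit circle and put $Y=G(\zeta)^*G(\omega)$. Since the orthogonal matrix preserves inner products,
$$Z:=(1-\bar\zeta\omega)Y=I-\Theta(\zeta)^*\Theta(\omega).$$
Setting $\zeta=\omega$ shows that $\Theta$ is unitary on the circle. Hence $S=(Z+Z^*)/2$ is positive semidefinite, and so is its transpose.

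Let a bar denote entrywise conjugation. Since $(1-u)^2=-u|1-u|^2$ for $|u|=1$,
$$\begin{aligned}0\le2\operatorname{Tr}(SS^\top)&=\operatorname{Tr}(Z\bar Z)+\operatorname{Re}\operatorname{Tr}(ZZ^\top)\\
&=|1-\bar\zeta\omega|^2\Big(\operatorname{Tr}(Y\bar Y)-\operatorname{Re}\big[\bar\zeta\omega\operatorname{Tr}(YY^\top)\big]\Big).\end{aligned}$$
Thus $\operatorname{Tr}(Y\bar Y)\ge\operatorname{Re}[\bar\zeta\omega\operatorname{Tr}(YY^\top)]$ whenever $\zeta\ne\omega$.

Average this inequality over independent uniform $\zeta$ and $\omega$. The series $Y=\sum_{k,l}\bar\zeta^k\omega^lV_k^\top V_l$ has real coefficients, so the left side averages to $\chi$. The expression $\bar\zeta\omega\operatorname{Tr}(YY^\top)$ contains only strictly positive powers of $\omega$, so the right side averages to zero. ∎

**Lemma B.2.** $2\|\Phi\|\le\min\{h+4,\;2\|J\|_F\}$.

*Proof.* Since $\operatorname{rank}J\le n$, we can write $J=\sum_{i=1}^n\operatorname{vec}(W_i)\operatorname{vec}(W_i)^\top$ with real $W_i$. The map $\mathcal A$ depends on the $V_k$ only through $J$. Therefore $\sum_iW_iW_i^\top=I$, and (A.2) holds with the $W_i$ in place of the $V_k$.

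Fix a unit vector $v$. Mixing the $W_i$ by an orthogonal $n\times n$ matrix leaves $J$ unchanged, so we may assume that the vectors $W_i^\top v$ are pairwise orthogonal. Write $W_i^\top v=\sigma_if_i$, where $\{f_i\}$ is an orthonormal basis, $\sigma_i\ge0$ and $\sum_i\sigma_i^2=1$. Define
$$p_{ij}=\|W_if_j\|^2\in[0,1],\qquad g_i=\|W_i\|_F^2=\sum_jp_{ij}.$$
The Gram matrix of the $W_i$ has Frobenius norm $\|J\|_F$, so $\sum_ig_i^2\le n+h^2$. Since $\sum_ig_i=n$, this gives $\sum_i(g_i-1)^2\le h^2$.

By (A.2) and Cauchy–Schwarz,
$$\begin{aligned}2v^\top\Phi v&=\sum_i\sigma_i^2g_i+\sum_{i,j}\sigma_i\sigma_j\langle W_jf_i,W_if_j\rangle\\
&\le\sum_i\sigma_i^2g_i+\sum_{i,j}\sigma_i\sigma_j\sqrt{p_{ij}p_{ji}}.\end{aligned}$$
For any positive numbers $d_i$,
$$2\sigma_i\sigma_j\sqrt{p_{ij}p_{ji}}\le\sigma_i^2p_{ij}\frac{d_j}{d_i}+\sigma_j^2p_{ji}\frac{d_i}{d_j}.$$
It follows that
$$2v^\top\Phi v\le\max_i\Big(g_i+\frac1{d_i}\sum_jp_{ij}d_j\Big).\tag{B.1}$$
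Taking $d_i=1$ gives the bound $2\max_ig_i\le2\|J\|_F$.

For the other bound, take $d_i=1+h_i$ with $h_i=\max\{g_i-1,0\}$. Then $g_i\le d_i$ and $\sum_ih_i^2\le h^2$. Since $\sum_jp_{ij}^2\le d_i$,
$$\sum_jp_{ij}d_j\le g_i+h_i+\sum_{j\ne i}p_{ij}h_j\le2d_i+\sqrt{d_i(h^2-h_i^2)}.$$
With $\Delta=h-h_i\ge0$, we have
$$\frac{h^2-h_i^2}{d_i}=\frac{\Delta^2+2\Delta h_i}{1+h_i}\le(\Delta+1)^2 .$$
So the $i$-th term in (B.1) is at most $(1+h_i)+2+(\Delta+1)=h+4$. ∎

All our Gaussian examples use the matrix $O_m=\operatorname{diag}(I_m,U)$. Here $k=n-m$, and $U$ is the $k\times k$ cyclic shift with one sign changed; the block is absent if $k=0$. The matrix $U$ is orthogonal, and its eigenvalues are the $k$-th roots of $-1$.

Suppose $L$ is normal, with orthonormal eigenvectors $u_i$ and eigenvalues $\ell_i$. Then the formula for $\mathcal A$, applied to complex matrices, gives
$$\mathcal A(u_iu_j^*)=\frac{\sqrt{(1-|\ell_i|^2)(1-|\ell_j|^2)}}{1-\bar\ell_i\ell_j}\,u_iu_j^*.\tag{B.2}$$

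**Lemma B.3.** *Let $H\ge2$ and $\tau=\min\{n,H\}$.*

*(a) Every instance in $\mathscr F(n,H)$ satisfies $\operatorname{Tr}\Phi/\|\Phi\|\ge n/(4\sqrt\tau)$.*

*(b) Let $m=\lfloor n/\sqrt\tau\rfloor$, $L=\sqrt{1-1/H}\,O_m$ and $M=e_1e_1^\top/H$. Then $\Sigma=HI$, $P=e_1e_1^\top$, $N=(H-1)e_1e_1^\top$, and $\operatorname{Tr}\Phi/\Phi_{11}\le10n/\sqrt\tau$.*

*Proof.* (a) By (A.1), $\|F\|^2\le1-1/H$ and $\|V_j\|_F^2=\|F^j\|_F^2-\|F^{j+1}\|_F^2$. Telescoping gives $\sum_{j<\lceil H\rceil}\|V_j\|_F^2\ge(1-1/e)n$. Since $\lceil H\rceil\le3H/2$,
$$\|J\|_F^2\ge\sum_{j<\lceil H\rceil}\|V_j\|_F^4\ge\frac{(1-1/e)^2n^2}{3H/2}\ge\frac{n^2}{4H}.$$
Also $\|J\|_F^2\ge n$, so $\|J\|_F\ge n/(2\sqrt\tau)$. Lemmas B.1 and B.2 give $\operatorname{Tr}\Phi/\|\Phi\|\ge\|J\|_F/2$.

(b) The formulas for $\Sigma$, $P$ and $N$ follow by summing geometric series. The map $\mathcal A^*$ fixes every symmetric matrix supported on the leading $m\times m$ block. Hence $\Phi_{11}\ge(m+1)/2\ge n/(2\sqrt\tau)$.

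Let $r=1-1/H$, and let $\omega_i$ be the eigenvalues of $O_m$. The quantity $\operatorname{Tr}\Phi$ is the squared Hilbert–Schmidt norm of $\mathcal A$ on $\mathbb S^n$. By (B.2), it is at most $\sum_{i,j}\kappa(\bar\omega_i\omega_j)$, where
$$\kappa(\omega)=\frac{(1-r)^2}{|1-r\omega|^2}=\frac1{2H-1}\sum_{l\in\mathbb Z}r^{|l|}\omega^l .$$
When $\kappa$ is summed over any $k$ equally spaced points of the circle, only the multiples $l$ of $k$ survive. Since $r^{-k}\ge1+k/(H-1)$, such a sum is at most
$$\frac{k}{2H-1}\Big(1+\frac2{r^{-k}-1}\Big)\le\frac{k+2H-2}{2H-1}\le1+\frac nH .$$
The pairs $(i,j)$ inside the first block contribute $m^2$. The remaining pairs form at most $2n$ such sums. Therefore $\operatorname{Tr}\Phi\le m^2+2n(1+n/H)\le5n^2/\tau$. ∎

### B.2 Proof of Theorem 2.1

**Lower bounds.** Lemmas A.2, B.1 and B.2 give
$$\mathcal R_{\rm plug}\le2(h+4)\operatorname{Tr}N,\qquad \mathcal R_{\rm lstd}\ge2\mathcal R_{\rm plug}+(n+h^2)\operatorname{Tr}N .$$
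The matrices $\mathcal A(I)$ and $\mathcal A(N)$ are positive semidefinite. Also $\operatorname{Tr}\mathcal A(I)=n$, so $\|\mathcal A(I)\|_F^2\ge n$. Hence $\mathcal R_{\rm orc}\ge\mathcal R_{\rm lstd}+n\operatorname{Tr}N$.

Put $\nu=n$ for LSTD and $\nu=2n$ for oracle LSTD. In both cases the risk ratio is at least
$$2+\frac{\nu+h^2}{2(h+4)}=\frac{\nu+16}{2(h+4)}+\frac{h+4}2-2\ge\sqrt{\nu+16}-2 .$$

**Upper bounds.** Fix $1\le m\le n$ with $k=n-m$ even. Take $M=I$ and
$$L=\operatorname{diag}\big(\sqrt{1-\eta^2}\,I_m,\ \sqrt{1-\eta}\,U\big),$$
and let $\eta\downarrow0$. We have
$$P=\Sigma=\operatorname{diag}(\eta^{-2}I_m,\eta^{-1}I_k),\qquad N=\operatorname{diag}\big((1-\eta^2)\eta^{-6}I_m,\,(1-\eta)\eta^{-3}I_k\big).$$
So $N/\operatorname{Tr}N\to\operatorname{diag}(I_m/m,0)$ and $\|P\|_F^2/\operatorname{Tr}N\to0$. Moreover, $\mathcal A(I)=I$.

The multiplier in (B.2) equals one if $\ell_i=\ell_j$ and tends to zero otherwise. Thus $\mathcal A$ tends to the orthogonal projection onto the symmetric matrices that commute with $O_m$. Such a matrix consists of an arbitrary symmetric leading block and one scalar for each of the $k/2$ rotation planes of $U$. Hence
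$$\operatorname{Tr}\Phi\to\frac{m(m+1)}2+\frac k2=\frac{m^2+n}2,$$
and the leading block of $\Phi$ tends to $\frac{m+1}2I_m$. Lemma A.2 now gives
$$\frac{\mathcal R_{\rm lstd}}{\mathcal R_{\rm plug}}\to2+\frac{m^2+n}{2(m+1)},\qquad \frac{\mathcal R_{\rm orc}}{\mathcal R_{\rm plug}}\to2+\frac{m^2+2n+4}{2(m+1)}.$$

Every number in $[1,n+1]$ is within $1$ of an admissible $m$. Choose $m$ with $|m-\sqrt\nu|\le1$, so that $m^2+\nu\le2m\sqrt\nu+1$. For $\nu=n$, the first limit is at most $\sqrt n+2$. For $\nu=2n$, the second is at most $\sqrt{2n}+3$. ∎

### B.3 Proof of Proposition 2.2

The states are jointly Gaussian, and conditional expectation is continuous in $L^2$. So $\mathbb E[z_X\mid\xi_t]$ is a polynomial of degree at most two in $\xi_t$. By (A.4), it equals $q_X/2+b^\top\xi_t$ for some vector $b$. Since $q_X$ and $s$ are even functions, Jensen's inequality gives
$$\mathbb E[z_X^2s]\ge\mathbb E[(q_X/2)^2s]+\mathbb E[(b^\top\xi_t)^2s]\ge\mathbb E[(q_X/2)^2s].$$
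Summing over $X=X_a$ proves the claim. ∎

### B.4 Proof of Theorem 2.3

By Lemma A.2, the ratio is at least $2+\operatorname{Tr}\Phi/(2\|\Phi\|)$. Lemma B.3(a) then gives the lower bound. On the instance of Lemma B.3(b), the ratio equals
$$2+\frac{2H-1}{4(H-1)}\cdot\frac{\operatorname{Tr}\Phi}{\Phi_{11}}\le2+\frac34\cdot\frac{10n}{\sqrt\tau}.\qquad∎$$

## C Analysis of Arbitrary Instruments

This section proves Theorem 2.4. After choosing a first coordinate, we write
$$\xi=(g,y)\in\mathbb R\times\mathbb R^{n-1},\qquad X=\begin{bmatrix}\alpha&b^\top\\b&D\end{bmatrix}.$$
Then $q_X=\alpha(g^2-1)+2g\,b^\top y+q_D(y)$ and $\|X\|_F^2=\alpha^2+2\|b\|^2+\|D\|_F^2$.

### C.1 Lower Bounds

Fix any Bellman estimator. By (A.4), $\mathbb E[z_X\langle C\xi,CX\xi\rangle]=\|CX\|_F^2$. Since $s\ge4\|C\xi\|^2$, Cauchy–Schwarz gives
$$\|CX\|_F^4\le\tfrac14\,\mathbb E[z_X^2s]\,\|CX\|_F^2 .$$
So $\mathbb E[z_X^2s]\ge4\|CX\|_F^2$. Summing over $X=X_a$ gives $\mathcal R_{\rm opt}\ge\mathcal R_{\rm plug}$.

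Now assume $\Sigma\preceq HI$. Then $\operatorname{Tr}N=\operatorname{Tr}(P(\Sigma-I)P)\le H\|P\|_F^2$. Let $\pi_i$ be the eigenvalues of $N/\operatorname{Tr}N$, and let $\xi^{(i)}$ be the coordinates of $\xi$ in an eigenbasis. By convexity of $u\mapsto1/u$,
$$\frac1s\le\frac1{4\operatorname{Tr}N}\sum_i\frac{\pi_i}{(\xi^{(i)})^2+1/(2H)}.$$
Take $g=\xi^{(i)}$ as the first coordinate. Both $(g^2-1)^2e^{-g^2/2}$ and $2g^2e^{-g^2/2}$ are at most $2$, so
$$\mathbb E[q_X^2\mid g]=\alpha^2(g^2-1)^2+4g^2\|b\|^2+2\|D\|_F^2\le2e^{g^2/2}\|X\|_F^2 .$$
Consequently,
$$\mathbb E\frac{q_X^2}{g^2+1/(2H)}\le\frac{2\|X\|_F^2}{\sqrt{2\pi}}\int_{\mathbb R}\frac{dg}{g^2+1/(2H)}=2\sqrt{\pi H}\,\|X\|_F^2 .$$
It follows that $\mathbb E[q_X^2/s]\le\sqrt H\|X\|_F^2/\operatorname{Tr}N$.

By (A.4) and Cauchy–Schwarz, $\|X\|_F^4\le\mathbb E[z_X^2s]\,\mathbb E[q_X^2/s]$. Hence $\mathbb E[z_X^2s]\ge\|X\|_F^2\operatorname{Tr}N/\sqrt H$. Summing over $X=X_a$ and applying Lemma B.3(a),
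$$\frac{\mathcal R_{\rm opt}}{\mathcal R_{\rm plug}}\ge\frac{\operatorname{Tr}\Phi}{4\sqrt H\,\|\Phi\|}\ge\frac n{16H}.$$

### C.2 Upper Bounds

Use the instance of Lemma B.3(b), with $g=e_1^\top\xi$. There $c_t=g^2$ and $s=4(H-1)(g^2+\epsilon^2)$, where
$$\epsilon^2=\frac1{2(H-1)}\le\frac1H\le\frac12 .$$
Suppose that functions $f_1,f_2,f_3$ of $g$ satisfy $\mathbb Ef_1=0$ and $\mathbb E[g^2f_1]=\mathbb E[gf_2]=\mathbb Ef_3=1$. Then
$$f=\alpha f_1(g)+f_2(g)\,b^\top y+\tfrac12f_3(g)\,q_D(y)$$
satisfies (A.4), and its three terms are orthogonal given $g$. With $v_i=\mathbb E[f_i^2(g^2+\epsilon^2)]$,
$$\mathbb E[f^2s]=4(H-1)\big(\alpha^2v_1+\|b\|^2v_2+\tfrac12\|D\|_F^2v_3\big).$$
Summed over $X=X_a$, the quantities $\alpha^2+\|b\|^2$ give $\Phi_{11}$, and the quantities $\|D\|_F^2$ give at most $\operatorname{Tr}\Phi$. Since $\mathcal R_{\rm plug}=4(H-1)\Phi_{11}$, Lemmas A.3 and B.3(b) yield
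$$\frac{\mathcal R_{\rm opt}}{\mathcal R_{\rm plug}}\le\max\{v_1,v_2\}+\frac{5nv_3}{\sqrt\tau}.\tag{C.1}$$

Let $\theta=1/\mathbb E[(g^2+\epsilon^2)^{-1}]$ and $f_3=\theta/(g^2+\epsilon^2)$, so that $v_3=\theta$. The Gaussian density exceeds $1/4$ on $[-\epsilon,\epsilon]$. Thus
$$\frac1\theta\ge\frac{\Pr(|g|\le\epsilon)}{2\epsilon^2}\ge\frac1{4\epsilon},$$
which gives $v_3\le4/\sqrt H$.

The choices $f_1=(g^2-1)/2$ and $f_2=g$ give $v_1=(5+\epsilon^2)/2$ and $v_2=3+\epsilon^2$. Also
$$\frac n{\sqrt{H\tau}}=\max\Big\{\frac nH,\sqrt{\frac nH}\Big\}\le\frac nH+\frac14 .$$
So (C.1) is at most $9+20n/H$.

For the limit $H\to\infty$, choose instead
$$f_1=\frac{1-f_3}{1+\epsilon^2-\theta},\qquad f_2=\frac{g}{(g^2+\epsilon^2)(1-\epsilon^2/\theta)}.$$
These satisfy the constraints because $\mathbb E[g^2f_3]=\theta-\epsilon^2$. They give $v_1=(1+\epsilon^2-\theta)^{-1}$ and $v_2=(1-\epsilon^2/\theta)^{-1}$. As $H\to\infty$, we have $\theta\to0$, and $\epsilon^2/\theta=\mathbb E[\epsilon^2/(g^2+\epsilon^2)]\to0$ by dominated convergence. For fixed $n$, the right side of (C.1) therefore tends to $1$. ∎

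## D Proof of Proposition 2.5

Let $w_t$ have the mean-zero law on the two roots of $w^2=1+\gamma w$. Its variance is one. Here $P=\Sigma=4/3$, and the Bellman residual is
$$\delta_t=P(2Lx_tw_t+w_t^2-1)=Pw_t(\gamma-x_t).$$

The plugin calculation in Lemma A.2 is unchanged and gives $\mathcal R_{\rm plug}=4L^2P^3=P^3$. For LSTD, put $q=x_t^2-\Sigma$. Then $\mathbb E[q(x_t^2-x_{t+1}^2)]=\mathbb E[q^2]/P$, and the argument of Lemma A.1 gives
$$\mathcal R_{\rm lstd}=P^4\,\frac{\mathbb E[q^2(\gamma-x_t)^2]}{(\mathbb Eq^2)^2}.$$

Let $\gamma\to\infty$. The recursion $\mathbb Ew^{j+2}=\mathbb Ew^j+\gamma\,\mathbb Ew^{j+1}$ gives $\mathbb Ew^j\sim\gamma^{j-2}$ for $j\ge2$. Expand the $j$-th power of $x_t=\sum_kL^kw_{t-1-k}$. Terms containing two or more distinct noise variables contribute $O(\gamma^{j-4})$ to the mean. Hence $\mathbb Ex_t^j\sim\gamma^{j-2}/(1-L^j)$ for $2\le j\le6$, and
$$\frac{\mathcal R_{\rm lstd}}{\mathcal R_{\rm plug}}\to\frac43\Big(\frac{16}{15}-\frac{64}{33}+\frac{64}{63}\Big)\Big(\frac{15}{16}\Big)^2=\frac{155}{924}<\frac15 .$$
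Any sufficiently large $\gamma$ proves the proposition. ∎
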